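# Content and Network Providers Taking Turns to Set Side Payments: Worst-Case Optimal among Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In most models, whether users gain from network neutrality depends on parameters that regulators do not know. We ask what can be guaranteed without knowing them. In our two-sided market, access providers (ISPs) are local monopolists and content providers (CPs) do not compete for users. Both sides invest with Cobb–Douglas returns, of elasticities at most $w$ and $v$ with $v+w<1$. Per-click side payments and user prices are set after investments are sunk, and the largest equilibrium is played. Demand curves and advertising rates are arbitrary and may differ across ISP–CP pairs.

Let the CP set the side payment a fraction $v$ of the time, and the ISP the rest of the time. Users then get at least $\big(v^v(1-v)^{1-v}\big)^{1/(1-v-w)}$ times the welfare that a fully informed regulator of those payments could give them. No *local* rule, which sets each pair's payment from the complete data of that pair, has a better guarantee. Every deterministic local rule, neutrality included, guarantees nothing. More generally, every local rule is dominated in the worst case by a rotation among ISP pricing, CP pricing and voluntary nonnegative payments. The dominance holds for users, ISPs and CPs at once, relative both to the informed regulator and to neutrality. Voluntary nonnegative payments alone are weakly better than neutrality for every party.

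## I. Introduction

Much of the network neutrality debate is about who may set the *side payment* that a CP makes to an ISP for reaching its users. Under neutrality nobody may, and the payment is zero. In the usual non-neutral models the ISP does. Maillé and Schwartz [1] studied the third possibility, in which the CP does. With identical providers and exponential demand, they showed that a CP may choose to pay, and they found numerically that this can raise entry and user welfare. For other parameter values neutrality did better, and they advised regulators to be cautious.

This leaves open what a regulator who does not know the parameters should do. We answer that question exactly for rules that treat each ISP–CP pair on the basis of its own data. The right to set the payment should *rotate* between the two providers. Rotation needs no information on demand or advertising, and a local rule that has this information cannot do better in the worst case.

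Parameter-dependent comparisons are common in this literature (see the survey [2]). Musacchio, Schwartz and Walrand [3], whose model underlies [1], find that neutrality beats ISP pricing for intermediate ratios of advertising rates to price sensitivity. Economides and Tåg [4], and Deng, Feng and Papadimitriou [5], also find regions favoring each regime. Altman, Hanawal and Sundaresan [6] let a regulator set the payment by weighted Nash bargaining, with linear demand and no investments. Ma [7] lets CPs subsidize the usage fees of their users. Guo and Shmaya [8] study worst-case regulation of a single monopolist. We know of no earlier rule for side payments with a welfare guarantee for arbitrary demand and two-sided investment, nor of a matching impossibility result.

Several of our ingredients are classical. Drawing the proposer at random is a standard device in bargaining [9], and Brustle *et al.* [10] use seller and buyer offers to obtain half of the second-best gains from trade. Control rights matter when investments are sunk [11], and linking bargaining shares to elasticities goes back to Hosios [12] and to double moral hazard models [13]. Our equilibrium comparison uses the usual arguments for monotone sublinear maps [14], [15]. The new results are the exact guarantees in a network of providers, and the proof that rotations exhaust what local rules can guarantee.

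We keep the actors and payment flows of [1], and drop symmetry and the exponential form of demand. We also change the order of decisions: content investments are sunk when payments and prices are set. Our exact results need that order. For the order of [1] we prove a weaker statement under log-concave demand.

Section II describes the model, and Section III contains the main result, Proposition 3. Section IV adds CP entry, and Section V returns to the order of decisions of [1]. Section VI gives numerical values and Section VII concludes. The longer proofs are in the Appendix.

## II. Model

There are $N$ ISPs, indexed by $n$, and $M$ CPs, indexed by $m$. Each ISP is the only provider of its own users. We call a pair $(n,m)$ a *link*.

### A. Payment structure

For each click on link $(n,m)$, the CP earns $a_{nm}\ge0$ from advertisers and pays $q_{nm}$ to the ISP, while the user pays $p_{nm}$ to the ISP. Payments and prices may be negative. A CP can refuse traffic on which it loses money, so $q_{nm}\le a_{nm}$. An ISP does not sell at a loss, so $p_{nm}\ge -q_{nm}$.

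### B. ISP profits

If ISP $n$ invests $t_n\ge0$ and CP $m$ invests $c_m\ge0$, the number of clicks on their link is

$$B_{nm}=c_m^{v_m}\,t_n^{w_n}\,D_{nm}(p_{nm}),\qquad 0<v_m\le v,\quad 0<w_n\le w,\quad v+w<1 .$$

The curve $D_{nm}:\mathbb R\to[0,\infty)$ is any nonincreasing left-continuous function with $\int_0^\infty D_{nm}<\infty$. In [1] it is $\gamma e^{-p/\theta}$ on every link. A per-click delivery cost amounts to shifting the curve to the left. With a unit investment cost $\alpha_n>0$, ISP $n$ earns

$$\Pi_{T_n}=\sum_m (p_{nm}+q_{nm})B_{nm}-\alpha_nt_n .$$

### C. CP profits and user welfare

With a unit investment cost $\beta_m>0$, the profit of CP $m$ and the welfare of the users of ISP $n$ are

$$\Pi_{C_m}=\sum_n(a_{nm}-q_{nm})B_{nm}-\beta_mc_m,\qquad \mathrm{UW}_n=\sum_m c_m^{v_m}t_n^{w_n}\int_{p_{nm}}^\infty D_{nm}.$$

Total user welfare is $\mathrm{UW}=\sum_n\mathrm{UW}_n$. A *market* is a choice of all the above data, with the bounds $v$ and $w$ held fixed. Providers are risk neutral and know the market.

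### D. Order of decisions

From the slowest time scale to the fastest:

1. ISPs choose their investments.
2. CPs choose their investments.
3. Side payments are determined.
4. ISPs choose user prices.

Thus tariffs can be revised more quickly than networks or content can be built. An ISP with several optimal prices takes the lowest. A provider with several optimal payments on a link makes a fixed choice among them, depending on that link only.

### E. Regulations and guarantees

A *regulation* of a market assigns to each link a probability distribution over payments $q\le a$. It may be designed with full knowledge of the market, but it does not react to the investments actually made.

A *local rule* is a map from the data $(a_{nm},D_{nm},\alpha_n,\beta_m,w_n,v_m)$ of a link to such a distribution. It defines a regulation of every market. It is *deterministic* if each distribution is a single payment. Neutrality ($q=0$), a uniform fee, a levy on advertising revenue and Nash bargaining over $q$ are deterministic local rules. So are the following three regimes:

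- *ISP pricing*: the ISP chooses $q\le a$.
- *CP pricing*, as in [1]: the CP chooses $q\le a$, of either sign.
- *Volunteering*: the CP chooses $q\in[0,a]$.

For $\lambda,\mu\ge0$ with $\lambda+\mu\le1$, the *rotation* $\mathcal R(\lambda,\mu)$ applies these regimes with probabilities $\lambda$, $\mu$ and $1-\lambda-\mu$. Equivalently, it applies them in those fractions of the billing periods.

We judge a local rule by six numbers. Let $G_U^{\rm reg}$ be the largest constant such that, in every market, $\mathrm{UW}$ under the rule is at least $G_U^{\rm reg}$ times $\mathrm{UW}$ under any regulation. Define $G_T^{\rm reg}$ and $G_C^{\rm reg}$ likewise for the profit of each individual ISP and each individual CP. Define $G_U^{\rm neut},G_T^{\rm neut},G_C^{\rm neut}$ in the same way, with neutrality as the only competitor. Outcomes are evaluated at the largest equilibrium, given by Proposition 2.

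## III. Analysis of the Games

We solve the game backwards. Once investments are sunk, they only scale the payoffs of a link, so the last two stages can be solved link by link. Dropping indices, let $p(q)$ be the lowest maximizer of $(p+q)D(p)$ over $p\ge-q$. Per unit of $c^{v_m}t^{w_n}$, the ISP, the CP and the users respectively receive

$$x(q)=(p(q)+q)D(p(q)),\qquad y(q)=(a-q)D(p(q)),\qquad u(q)=\int_{p(q)}^\infty D .$$

**Proposition 1.** *On every link, $x$ and $u$ are nondecreasing, $x(q)+y(q)\le x(a)$, and $y$ attains its maximum on $(-\infty,a]$ and on $[0,a]$. If $x(a)>0$, then $q=a$ is the only maximizer of $x$ on $(-\infty,a]$, and $\max y>0$. If $x(a)=0$, then $x=y=u=0$ on $(-\infty,a]$.*

*Proof.* See Appendix A. ∎

So the payment that the ISP prefers is also the best one for users, at given investments. The difficulty is that it leaves nothing to the CP.

A regulation affects the investment stages only through the expected values $\bar x_{nm},\bar y_{nm},\bar u_{nm}$. For $X,Y\in[0,1]$, define

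$$K(X,Y)=\big(X^{1-v}Y^{v}\big)^{\frac1{1-v-w}},\qquad K_C(X,Y)=\big(X^{w}Y^{1-w}\big)^{\frac1{1-v-w}} .$$

With $\rho=v/(1-v)$, these satisfy

$$K_C=(YK^w)^{\frac1{1-v}},\qquad K=XK^wK_C^v=XK^w(YK^w)^\rho. \tag{1}$$

**Proposition 2.** *Under any regulation, the investment game has a largest equilibrium. Under $\mathcal R(\lambda,\mu)$ with $\lambda,\mu>0$, it is the only equilibrium.*

*Consider two regulations, the second marked with primes, such that on every link*

$$\bar x\ge X\bar x',\qquad \bar u\ge X\bar u',\qquad \bar y\ge Y\bar y'.$$

*At the largest equilibrium of the first and any equilibrium of the second, for all $n$ and $m$:*

- *$t_n$, $\Pi_{T_n}$ and $\mathrm{UW}_n$ are at least $K(X,Y)$ times their primed values;*
- *$c_m$ and $\Pi_{C_m}$ are at least $K_C(X,Y)$ times their primed values.*

*Proof.* See Appendix B. ∎

Taking $X=Y=1$ shows that every party prefers the largest equilibrium. We can now state the main result.

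**Proposition 3.** *In the model of Section II:*

*(i) The guarantees of the rotation $\mathcal R(\lambda,\mu)$ are exactly*

$$G_U^{\rm reg}=G_T^{\rm reg}=K(\lambda,\mu),\qquad G_C^{\rm reg}=K_C(\lambda,\mu),$$

$$G_U^{\rm neut}=G_T^{\rm neut}=K(1-\mu,1-\lambda),\qquad G_C^{\rm neut}=K_C(1-\mu,1-\lambda).$$

*The guarantees for users also hold for the users of each ISP separately.*

*(ii) For every local rule, some rotation is at least as good in all six guarantees.*

*(iii) Every deterministic local rule has $G_U^{\rm reg}=0$.*

*Proof.* By Proposition 1, ISP pricing maximizes both $x$ and $u$ on every link, and CP pricing maximizes $y$. Against any regulation, Proposition 2 therefore applies with $(X,Y)=(\lambda,\mu)$.

Under ISP pricing and under volunteering, $x\ge x(0)$ and $u\ge u(0)$. Under CP pricing and under volunteering, $y\ge y(0)$. Against neutrality, Proposition 2 therefore applies with $(X,Y)=(1-\mu,1-\lambda)$. This proves the lower bounds in (i).

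The upper bounds are proved in Appendices C–E. A link can be the main source of revenue of its ISP or of its CP, and its own data do not reveal which. We build a chain in which these two roles alternate, so that the losses of a local rule compound from one provider to the next. ∎

The proposition has four consequences.

1. *The best guarantee for users.* Maximizing $K(\lambda,\mu)$ gives
$$\max_{\text{local rules}}G_U^{\rm reg}=\big(v^v(1-v)^{1-v}\big)^{\frac1{1-v-w}},$$
attained by $\mathcal R(1-v,v)$. The CP should hold the pricing right for a share of time equal to the elasticity of demand to content investment. The value does not depend on $N$, $M$, the advertising rates or the demand curves.

2. *Volunteering is weakly better than neutrality for everyone.* The rule $\mathcal R(0,0)$ has all three guarantees against neutrality equal to $1$, and by Proposition 2 it lowers no investment. In [1], neutrality was preferred in a region where CPs *charge* ISPs. In our order of decisions, forbidding those charges removes every such loss.

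3. *Complete safety has a price.* If a local rule never leaves users worse off than neutrality, the rotation dominating it has $\lambda=\mu=0$. The rule then has $G_U^{\rm reg}=0$. Parts (i) and (ii) give the whole trade-off between the two criteria.

4. *An even split needs no parameter at all.* The rule $\mathcal R(\frac12,\frac12)$ gives every party at least $2^{-1/(1-v-w)}$ of what that party would get under its own favorite regulation. If $v,w\le\frac12$, no local rule guarantees more to users, ISPs and CPs at once. Indeed, $K(1-\mu,\mu)$ decreases for $\mu\ge v$, and $K_C(1-\mu,\mu)$ increases for $\mu\le1-w$.

## IV. Entry Game for Content Providers

Suppose now that CP $m$ must pay $c_{e,m}\ge0$ to enter, before the first stage. Demand curves may depend on the set $E$ of entrants, as they do through $\gamma$ in [1]. Call $E$ *viable* if, in the market formed by $E$, every $m\in E$ has $\Pi_{C_m}\ge c_{e,m}$.

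**Proposition 4.** *A set that is viable under neutrality is viable under volunteering. A set that is viable under some regulation is viable under $\mathcal R(\lambda,\mu)$ once entry costs are multiplied by $K_C(\lambda,\mu)$.*

*If demand curves do not depend on $E$, every local rule has a largest viable set, which is an equilibrium of the entry game. At the largest viable sets, volunteering gives at least the user welfare of neutrality. With the reduced entry costs, $\mathcal R(\lambda,\mu)$ gives at least $K(\lambda,\mu)$ times the user welfare of any regulation at any of its viable sets.*

*Proof.* The first two claims are Proposition 3(i) applied to the market formed by $E$.

When curves do not depend on $E$, adding a CP raises $\bar x,\bar y,\bar u$ from zero on its links and changes no other link. By Proposition 2 with $X=Y=1$, this lowers neither user welfare nor the profit of any CP. Hence the union of all viable sets is viable. No outsider can cover its cost, since adding it would give a larger viable set. The welfare bounds follow by comparing the two policies on the competitor's set of entrants, and then adding the remaining entrants. ∎

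Thus volunteering never reduces the largest viable number of CPs. This is a general counterpart, in our order of decisions, of the entry effect observed numerically in [1].

## V. Content Investment as the Last Decision

In [1], CPs invest after payments and prices are set. An ISP then takes into account the effect of its tariffs on content, and links can no longer be solved separately. We do not claim Proposition 3 for that order. We can show that rotation still keeps the loss bounded, even against the *first best*. This is the largest social welfare (user welfare plus all profits) over all prices and investments.

Let ISP pricing apply in a fixed fraction $\lambda\in(0,1)$ of the periods, and CP pricing in the remaining fraction $\mu=1-\lambda$. The stages are:

1. ISPs invest.
2. ISPs quote the payments for their periods.
3. CPs quote the payments for theirs.
4. ISPs set a price for each link and each kind of period.
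5. CPs invest.

**Proposition 5.** *Assume that $v_m=v$, $w_n=w$, and that every $D_{nm}$ is log-concave. There is a constant $g>0$, depending only on $v$, $w$ and $\lambda$, such that every pure-strategy subgame-perfect equilibrium of this game attains at least $g$ times the first-best welfare.*

*Proof.* See Appendix F. ∎

We do not optimize $g$, and we make no claim about existence of equilibria in this game. Neither regime compared in [1] has such a bound. Take $N=M=1$, with $D(p)=1$ for $p\le1$ and $D(p)=0$ otherwise. Under neutrality with $a=0$, the CP does not invest. Under CP pricing, the CP takes the whole revenue and the ISP does not invest.

## VI. Numerical Results

We return to the order of Section II, with identical providers, fixed $N$ and $M$, and the demand $\gamma e^{-p/\theta}$ of [1]. Put $r=(a-q)/\theta$. Up to a common factor, $x=u=e^{-r}$ and $y=re^{-r}$. CP pricing gives $r=1$, which is the payment $q=a-\theta$ found in [1].

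When all links are treated alike, the equilibrium conditions make $\mathrm{UW}$ proportional to $(\bar x^{1-v}\bar y^{v})^{1/(1-v-w)}$. The best common payment is therefore $q=a-v\theta$. Table I uses the default elasticities of [1], whose default ratio $a/\theta$ is $1.5$.

**Table I.** User welfare relative to the best common payment, and worst-case guarantees, for $v=w=0.3$.

| Rule | $a/\theta=0.01$ | $0.5$ | $1.5$ | $3$ | $G_U^{\rm reg}$ | $G_U^{\rm neut}$ |
|---|---|---|---|---|---|---|
| Neutrality | 0.16 | 0.89 | 0.17 | 0.01 | 0 | 1 |
| CP pricing | 0.43 | 0.43 | 0.43 | 0.43 | 0 | 0 |
| Volunteering | 0.16 | 0.89 | 0.43 | 0.43 | 0 | 1 |
| $\mathcal R(0.7,0.3)$ | 0.69 | 0.69 | 0.69 | 0.69 | 0.217 | 0.217 |
| $\mathcal R(0.5,0.5)$ | 0.75 | 0.75 | 0.75 | 0.75 | 0.177 | 0.177 |

In this market the two rotations do much better than their worst case. At the default ratio, each gives users more than four times the welfare of neutrality. Neutrality does well only when $a/\theta$ happens to be near $v$.

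## VII. Concluding Comments

The ranking of neutrality, ISP pricing and CP pricing depends on parameters, but the best worst-case local rules can be described without them. In our model they are rotations, and the CP pricing introduced in [1] is a necessary part of every rotation with a positive guarantee against the informed regulator. A regulator who wants never to do worse than neutrality can allow CPs to pay while forbidding them to charge.

Our optimality result concerns per-click payments that are fixed before user prices and computed from the data of one link. It does not cover sharing of audited revenues, which is what the ex post regulation of [6] amounts to. Nor does it cover rules that use realized traffic shares. Such instruments may do better. Competition among ISPs or among CPs, and the exact guarantee when content investment comes last, remain open.

## Appendix

### A. User prices and side payments

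The curve $D$ is upper semicontinuous, and integrability gives $pD(p)\to0$ as $p\to\infty$. So $p(q)$ exists for every real $q$.

Let $q<q'$, and suppose that $p=p(q)$ is smaller than $p'=p(q')$. Add the inequalities $(p+q)D(p)\ge(p'+q)D(p')$ and $(q'-q)D(p)\ge(q'-q)D(p')$. They show that $p$ is also optimal at $q'$, a contradiction. Hence $p(\cdot)$ is nonincreasing and $u$ is nondecreasing.

For any $q$ and $q'$, the price $p(q)$ is either feasible at $q'$ or has a negative margin there. In both cases

$$x(q')\ge x(q)+(q'-q)D(p(q)).$$

Thus $x$ is nondecreasing and lower semicontinuous, and $x(q)+y(q)\le x(a)$.

If $x(a)=0$, then $D$ vanishes on $(-a,\infty)$, and so do all three payoffs. Let $x(a)>0$. For $q<a$, $x(q)>0$ implies $y(q)>0$, and hence $x(q)<x(a)$. Since $x(q)>0$ for $q$ near $a$, we also get $\max y>0$.

Finally, let $q_k\to q$. The prices $p(q_k)$ are bounded, by monotonicity. Any limit point $\bar p$ satisfies $\bar p\ge-q$ and $(\bar p+q)D(\bar p)\ge\liminf x(q_k)\ge x(q)$. So $\bar p$ is optimal at $q$, and $\bar p\ge p(q)$. It follows that $\limsup D(p(q_k))\le D(p(q))$, so $y$ is upper semicontinuous on $(-\infty,a]$. As $y(q)\le(a-q)D(-q)\to0$ when $q\to-\infty$, both maxima are attained. This proves Proposition 1.

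### B. CP and ISP investments

Put $A_m=\sum_n\bar y_{nm}t_n^{w_n}$, $\rho_m=v_m/(1-v_m)\le\rho$ and $k_m=(v_m/\beta_m)^{\rho_m}$. The optimal investment of CP $m$ satisfies

$$c_m=(v_mA_m/\beta_m)^{\frac1{1-v_m}},\qquad c_m^{v_m}=k_mA_m^{\rho_m},\qquad \Pi_{C_m}=\tfrac{1-v_m}{v_m}\beta_mc_m. \tag{2}$$

ISP $n$ therefore maximizes $\sum_m\bar x_{nm}k_mt_n^{w_n}A_m^{\rho_m}-\alpha_nt_n$. At $t_n>0$ the derivative is $\alpha_n\big(t_n^{w_n-1}F_n(t)-1\big)$, where

$$F_n(t)=\frac{w_n}{\alpha_n}\sum_m\bar x_{nm}k_m\,\psi_m\Big(\bar y_{nm}t_n^{w_n},\ \sum_{n'\ne n}\bar y_{n'm}t_{n'}^{w_{n'}}\Big),$$

$$\psi_m(r,s)=(r+s)^{\rho_m}+\rho_mr(r+s)^{\rho_m-1},\qquad\psi_m(0,0)=0 .$$

The function $\psi_m$ is homogeneous of degree $\rho_m$. It is nondecreasing, because

$$\partial_s\psi_m=\rho_m(r+s)^{\rho_m-2}(s+\rho_mr)\ge0,\qquad \partial_r\psi_m\ge\partial_s\psi_m .$$

So $F_n$ is nondecreasing in $t$, $\bar x$ and $\bar y$, and for $X,Y,\zeta\in[0,1]$,

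$$F_n(\zeta t;X\bar x,Y\bar y)\ge X(Y\zeta^w)^\rho F_n(t;\bar x,\bar y). \tag{3}$$

*Best replies.* Note that $w\rho<1-w\le1-w_n$. By (3) and monotonicity, the function $t_n\mapsto t_n^{w_n-1}F_n(t)$ is either identically zero or strictly decreasing from $\infty$ to $0$. The best reply is thus unique. It is zero in the first case and positive in the second, and in both cases it satisfies $t_n^{1-w_n}=F_n(t)$.

*The largest equilibrium.* Call $t$ a *subsolution* if $t_n^{1-w_n}\le F_n(t)$ for all $n$. Every equilibrium is a subsolution. If a subsolution has $P=\max_nt_n\ge1$, then (3) gives $P^{1-w}\le P^{w\rho}\max_nF_n(1,\dots,1)$. So subsolutions are bounded, and by monotonicity their supremum $\bar t$ is a subsolution.

The best reply of ISP $n$ to $\bar t$ is at least $\bar t_n$. Substituting it for $\bar t_n$ gives another subsolution, so it equals $\bar t_n$. Hence $\bar t$ is an equilibrium, and it dominates every subsolution. By (2), CP investments are also largest there.

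*Uniqueness.* Under a rotation with $\lambda,\mu>0$, Proposition 1 shows that on each link $\bar x$ and $\bar y$ are both positive or both zero. In every equilibrium $t$, the ISPs that invest are then exactly those having a link of the first kind. Let $\zeta=\min t_n/\bar t_n\in(0,1]$, over those ISPs. At a minimizing index, (3) gives $\zeta^{1-w_n}\ge\zeta^{w\rho}$. Hence $\zeta=1$.

*Comparison.* Let $t'$ be an equilibrium of the primed regulation, and write $K=K(X,Y)$. By (3) and (1),

$$F_n(Kt')\ge X(YK^w)^\rho F_n'(t')=K^{1-w}(t_n')^{1-w_n}\ge(Kt_n')^{1-w_n}.$$

So $Kt'$ is a subsolution, and $\bar t\ge Kt'$.

At any profile $t\ge Kt'$ we have $A_m\ge YK^wA_m'$. Then (2) and (1) give

$$c_m\ge K_Cc_m',\qquad \Pi_{C_m}\ge K_C\Pi'_{C_m},\qquad c_m^{v_m}\ge K_C^v(c_m')^{v_m}.$$

At such a profile, $\mathrm{UW}_n$ and the revenue of ISP $n$ are therefore at least $XK^wK_C^v=K$ times their primed values. ISP $n$ can deviate from $\bar t_n$ to $Kt_n'$, which keeps $t\ge Kt'$ and costs $K$ times its primed cost. Hence $\Pi_{T_n}\ge K\Pi'_{T_n}$. This proves Proposition 2.

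### C. Links on which users and the CP conflict

In Appendices C–E we take $v_m=\beta_m=v$ and $w_n=\alpha_n=w$ for all providers. For $H\ge2$, put $\eta=1/H$ and

$$\varphi_H(s)=\begin{cases}1,&s\le1,\\ s^{-1-\eta},&1\le s\le H,\\ 0,&s>H.\end{cases}$$

For $j\in\{0,1\}$, a link of *type* $(j,H)$ has $a=jH$ and $D(p)=\varphi_H(p+a)$. Write $s=p+a$, and let $\delta=a-q\ge0$ be the margin of the CP. The ISP maximizes $(s-\delta)\varphi_H(s)$ over $s\ge\delta$. Put

$$h=H^{-\eta},\qquad u_H=\int_1^Hs^{-1-\eta}\,ds\ge h\ln H.$$

As $H\to\infty$, we have $h\to1$ and $u_H\to\infty$. These links have four properties.

- At $\delta=0$ the ISP chooses $s=1$, so $(x,y,u)=(1,0,u_H)$.
- At $\delta=H$ it chooses $s=H$, so $(x,y,u)=(0,h,0)$.
- For every $\delta$, $x+y\le1$ and $u\le u_H$, by Proposition 1.
- If $u>0$, then $y\le\eta$ and $x\ge(1-\eta)h$.

For the last property, $u>0$ means that the chosen $s$ lies in $[1,H)$. The right derivative of the ISP's profit is nonpositive there, so $s\le(1+\eta)(s-\delta)$. This gives $\delta\le\eta s$, from which both bounds follow.

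Fix a local rule. Choose a sequence $\mathcal H$ of values $H\to\infty$ along which, for both $j$, the triple $(\bar x,\bar y,\bar u/u_H)$ produced by the rule on type $(j,H)$ converges. Call the limit $(X_j,Y_j,Z_j)$. The properties above give

$$X_j+Y_j\le1,\qquad Z_j\le X_j. \tag{4}$$

If the rule is deterministic, then for each $H$ either $\bar u=0$ or $\bar y\le1/H$. In that case

$$\min(Y_j,Z_j)=0. \tag{5}$$

### D. A chain of providers

Fix $j,j'\in\{0,1\}$, and write $X=X_j$, $Y=Y_{j'}$, $K=K(X,Y)$ and $K_C=K_C(X,Y)$. We show that

$$G_U^{\rm reg}\le Z_jK^wK_C^v\le K,\qquad G_T^{\rm reg}\le K,\qquad G_C^{\rm reg}\le K_C, \tag{6}$$

and that the same bounds hold for $G_U^{\rm neut},G_T^{\rm neut},G_C^{\rm neut}$ when $(j,j')=(0,1)$. The inequality $Z_jK^wK_C^v\le K$ follows from (4) and (1).

*The market.* Take $d\ge2$, $L\ge1$, and $H\le H'$ in $\mathcal H$. There are $d+1$ ISPs and $d+1$ CPs, with the following links.

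- Link $(1,1)$ has type $(j,H')$, and links $(i,i)$ have type $(j,H)$ for $2\le i\le d$.
- Links $(i+1,i)$ have type $(j',H)$ for $1\le i\le d$.
- Link $(d+1,d+1)$ has $a=1$, with $D(p)=L$ for $p\le1$ and $D(p)=0$ otherwise. On it $u=0$ and $x+y\le2L$ for every payment, and $x(0)=y(0)=L$.

All other links have zero demand.

Write $z_{nm}=c_m^vt_n^w$. By Appendix B, any equilibrium under any regulation satisfies

$$c_m=\sum_n\bar y_{nm}z_{nm},\qquad t_n=\sum_m\bar x_{nm}z_{nm}(1+\rho\sigma_{nm}), \tag{7}$$

where $\sigma_{nm}=\bar y_{nm}z_{nm}/c_m\in[0,1]$, with $\sigma_{nm}=0$ if $c_m=0$.

*The benchmark.* The regulator sets $\delta=0$ on links $(i,i)$ and $\delta=H$ on links $(i+1,i)$, for $i\le d$. It sets $q=0$ on the last link. When $(j,j')=(0,1)$, this is exactly neutrality.

We mark the resulting equilibrium with a circle. The last ISP and the last CP invest, since both earn on their common link. Going down the chain, all providers invest. By (7),

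$$c^\circ_{d+1}=Lz^\circ_{d+1,d+1},\qquad t^\circ_{d+1}=(1+\rho)c^\circ_{d+1},\qquad c_i^\circ=hz^\circ_{i+1,i},\qquad t_i^\circ=z_{ii}^\circ\quad(i\le d).$$

These values do not depend on $H'$. They satisfy

$$(c^\circ_{d+1})^{1-v-w}=L(1+\rho)^w,\qquad (c_i^\circ)^{1-v}=h(t^\circ_{i+1})^w,\qquad (t_i^\circ)^{1-w}=(c_i^\circ)^v .$$

Keep $d$ fixed and let $L,H\to\infty$. All benchmark investments tend to infinity. Since $w<1-v$ and $v<1-w$,

$$t_i^\circ/c_i^\circ\to0,\qquad c_i^\circ/t_{i+1}^\circ\to0\qquad(i\le d). \tag{8}$$

For each $(L,H)$, choose $H'$ so large that

$$u_H\sum_{(n,m)\ne(1,1)}z^\circ_{nm}\le u_{H'}z^\circ_{11}/L. \tag{9}$$

*The local rule.* Let $(t,c)$ be the equilibrium under the rule, and put $\tau_i=t_i/t_i^\circ$ and $\chi_i=c_i/c_i^\circ$. Dividing (7) by the benchmark values gives, for $i\le d$,

$$\chi_i=\frac{\bar y_{i+1,i}}h\,\chi_i^v\tau_{i+1}^w+\frac{t_i^\circ}{c_i^\circ}\,\bar y_{ii}\,\chi_i^v\tau_i^w, \tag{10}$$

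$$\tau_i=\bar x_{ii}(1+\rho\sigma_{ii})\chi_i^v\tau_i^w+\frac{c^\circ_{i-1}}{h\,t_i^\circ}\,\bar x_{i,i-1}(1+\rho\sigma_{i,i-1})\chi_{i-1}^v\tau_i^w, \tag{11}$$

where the last term is absent for $i=1$. At the end of the chain,

$$\chi_{d+1}\le2\chi_{d+1}^v\tau_{d+1}^w,\qquad \tau_{d+1}\le2\chi_{d+1}^v\tau_{d+1}^w+\frac{(1+\rho)c_d^\circ}{h\,t_{d+1}^\circ}\,\chi_d^v\tau_{d+1}^w .$$

Let $P$ be the largest of all the $\tau_i$ and $\chi_i$. By (8), these relations give $P\le(3+\rho)P^{v+w}$ for large $L$ and $H$. So $P\le P_0:=(3+\rho)^{1/(1-v-w)}$, a bound that does not depend on $d$.

Pass to a subsequence along which all the $\tau_i$ and $\chi_i$ converge, and keep the same names for the limits. For $i\le d$ we have $\chi_i^v\sigma_{ii}\to0$. This is clear if $\chi_i\to0$. Otherwise it follows from $\sigma_{ii}=\bar y_{ii}\chi_i^{v-1}\tau_i^w\,t_i^\circ/c_i^\circ$ and (8).

The limits of (10) and (11) are therefore $\chi_i=Y\chi_i^v\tau_{i+1}^w$ and $\tau_i=X\chi_i^v\tau_i^w$. Hence

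$$\chi_i\le(Y\tau_{i+1}^w)^{\frac1{1-v}},\qquad \tau_i\le(X\chi_i^v)^{\frac1{1-w}}\le K^{1-\omega}\tau_{i+1}^{\omega},\qquad\text{where }\omega=\frac{w\rho}{1-w}<1 .$$

The last step uses (1). Iterating from $\tau_{d+1}\le P_0$ gives

$$\tau_i\le K^{1-\omega^{d+1-i}}P_0^{\,\omega^{d+1-i}} .$$

As $d\to\infty$, the bounds on $\tau_1$ and $\tau_2$ tend to $K$. The resulting bound on $\chi_1$ tends to $(YK^w)^{1/(1-v)}=K_C$.

*Payoffs.* By (2), the profit of CP 1 is $\chi_1$ times its benchmark profit. By (7), the revenue of ISP 1 is at most $t_1$, with equality in the benchmark, and its cost is $wt_1$. So its profit is at most $\tau_1$ times its benchmark profit.

Benchmark user welfare is at least $u_{H'}z_{11}^\circ$. By (9), before taking limits,

$$\frac{\mathrm{UW}}{\mathrm{UW}^\circ}\le\frac{\bar u_{11}}{u_{H'}}\,\chi_1^v\tau_1^w+\frac{P_0^{v+w}}L .$$

Letting $L,H\to\infty$ along the subsequence, and then $d\to\infty$, proves (6).

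### E. End of the proof of Proposition 3

Given a local rule, put $\lambda=\min(X_0,X_1)$ and $\mu=\min(Y_0,Y_1)$. By (4), $\lambda+\mu\le1$.

Apply (6) with $j$ and $j'$ attaining these minima. The three guarantees against all regulations are then at most $K(\lambda,\mu)$, $K(\lambda,\mu)$ and $K_C(\lambda,\mu)$.

Next apply (6) with $(j,j')=(0,1)$. By (4),

$$X_0\le1-Y_0\le1-\mu,\qquad Y_1\le1-X_1\le1-\lambda .$$

So the three guarantees against neutrality are at most $K(1-\mu,1-\lambda)$, $K(1-\mu,1-\lambda)$ and $K_C(1-\mu,1-\lambda)$. Section III showed that $\mathcal R(\lambda,\mu)$ attains all six values, which proves (ii).

Now let the rule be a rotation $\mathcal R(\lambda_0,\mu_0)$. On the links of Appendix C, ISP pricing gives $(x,y)=(1,0)$. CP pricing gives $y\ge h$, so $(x,y)\to(0,1)$. Volunteering gives $(1,0)$ on type $0$, where $a=0$, and tends to $(0,1)$ on type $1$. Thus

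$$(X_0,Y_0)=(1-\mu_0,\mu_0),\qquad (X_1,Y_1)=(\lambda_0,1-\lambda_0).$$

Hence $(\lambda,\mu)=(\lambda_0,\mu_0)$, and the bounds in (i) are exact.

For a deterministic rule, (5) and (6) with $j=j'=0$ give $G_U^{\rm reg}=0$. This proves (iii).

### F. Proof of Proposition 5

*One link.* Let $W=\int_{-a}^\infty D$, which is the largest total surplus of the link per unit of $c^vt^w$. We first recall two standard bounds for log-concave demand.

Suppose that $x(q)>0$, and let $p=p(q)$. Then $D(r)\le D(p)e^{-(r-p)/(p+q)}$ for all $r$. Otherwise, by concavity of $\log D$, a small move from $p$ toward $r$ would raise the ISP's profit. Taking $r=-q$, and integrating over $r\ge-q$, we obtain

$$D(p(q))\ge D(-q)/e,\qquad x(q)\ge e^{-1}\int_{-q}^\infty D .$$

In particular $x(a)\ge W/e$. If $W>0$, let $q$ decrease to $-p(a)$. Then $x(q)>0$ and $y(q)\ge(a-q)D(p(a))/e$, which tends to $x(a)/e$. Hence

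$$\sup\{y(q):q<a,\ x(q)>0\}\ge W/e^2. \tag{12}$$

*Continuation payoffs.* Put

$$S_m(t)=\sum_nW_{nm}t_n^w,\qquad R_n(t)=\sum_mW_{nm}k_mt_n^wS_m(t)^\rho .$$

The function $R_n$ is nondecreasing, and homogeneous of degree $w/(1-v)<1$. Let $\bar x$ and $\bar y$ now denote time averages of the per-link revenues. Formula (2) still describes the last stage. Since $\bar x,\bar y\le W$, the revenue of ISP $n$ never exceeds $R_n(t)$.

Fix $t$ and any quotes of the ISPs. Suppose that CP $m$ quotes, on each link with $W>0$, a payment $q<a$ with $x(q)>0$. An ISP with $t_n>0$ then sells at least $D(p(q))$ in the CP's periods. If it sold less, switching to $p(q)$ would leave $\bar x_{nm}$ positive and no smaller, and would strictly raise $A_m$. The CP's profit increases with $A_m$, so (12) shows that $A_m\ge\mu e^{-2}S_m(t)$ in every continuation equilibrium.

Suppose that ISP $n$ quotes $q=a$ on all its links. Its prices in its own periods then do not affect any $A_m$. So it earns $\bar x_{nm}\ge\lambda W_{nm}/e$ on each link with $t_nA_m>0$. Its equilibrium revenue after any $t$ therefore lies between $bR_n(t)$ and $R_n(t)$, where

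$$b=\lambda e^{-1}(\mu e^{-2})^\rho .$$

*ISP investments.* Let $t^*$ be the ISP investments in a first-best allocation. The first-order conditions give $\alpha_nt_n^*=wR_n(t^*)$, and the first-best welfare is at most $\sum_nR_n(t^*)$. We may assume that $t^*\ne0$.

Let $t$ be the equilibrium profile. If $t_n^*>0$, then $t_n>0$, because a small positive investment earns a positive profit. Put $\ell=(2/b)^{1/w}>1$. Since $R_n(\ell t_n,t_{-n})\ge\ell^wR_n(t)$, the deviation to $\ell t_n$ shows that

$$R_n(t)\ge\Pi_{T_n}\ge2R_n(t)-\alpha_n\ell t_n .$$

So $\alpha_n\ell t_n\ge R_n(t)$.

Let $\tau=\min t_n/t_n^*>0$, over the ISPs with $t_n^*>0$. At a minimizing index,

$$\alpha_n\ell\tau t_n^*\ge R_n(\tau t^*)=\tau^{\frac w{1-v}}\alpha_nt_n^*/w .$$

Hence $\tau\ge\tau_0:=(\ell w)^{-(1-v)/(1-v-w)}$.

Choose $\varepsilon\in(0,\tau_0]$ with $b\,\varepsilon^{w/(1-v)}\ge2w\varepsilon$. This choice depends only on $v$, $w$ and $\lambda$. The deviation to $\varepsilon t_n^*$ gives

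$$\Pi_{T_n}\ge\big(b\,\varepsilon^{\frac w{1-v}}-w\varepsilon\big)R_n(t^*)\ge w\varepsilon R_n(t^*).$$

Users and CPs have nonnegative payoffs. Summing over $n$ proves the proposition with $g=w\varepsilon$. ∎
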